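# THE DELAY MARGIN OF A CHEMOSTAT WITH PUMP LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which pumps can stabilize the chemostat with uncertain growth delay studied by Karafyllis and Jiang. The dilution rate is confined to an interval $[D_-,D_+]$ that contains its equilibrium value in the interior. For strictly increasing growth and non-decreasing uptake, we prove that global stabilization for all delays is possible if and only if the pump can be shut off or can wash the culture out. Otherwise a sufficiently long delay defeats every input, even when the delay is constant and known. For the same kinetics we find, to leading order near both boundaries of this criterion, the largest uncertain delay that any causal controller can tolerate. For a small leak $D_-=\varepsilon$, it is $\rho^*/\varepsilon$ with an explicit constant $\rho^*$ if the mortality rate is positive, and $\varepsilon^{-1}\ln(1/\varepsilon)$ if it is zero. If the pump misses the washout rate by a small amount $\delta$, and the growth curve has positive slope at the feed concentration, it is $\delta^{-1}\ln(1/\delta)$. Static delay-free feedback attains all three values asymptotically. The criterion is partly extended to non-monotone kinetics.

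## 1. Introduction

A microbial population may respond to its nutrient only after a lag [1]. In the chemostat such a lag can produce sustained oscillations (see [2,13]), which one would like to remove by acting on the dilution rate. Karafyllis and Jiang [4] studied this problem for the model

$$\dot X=(p(t)-D(t)-b)X,\qquad \dot S=D(t)(S_i-S)-\nu(S)X,\qquad (X,S)\in\Omega:=(0,\infty)\times(0,S_i). \tag{1.1}$$

Here $X$ is the biomass, $S$ the substrate, $S_i$ the feed concentration, $D$ the dilution rate and $b\ge0$ the mortality rate. The uptake is $\nu=K\mu$, where $K$ and $\mu$ are Lipschitz on $[0,S_i]$, $K>0$, $\mu(0)=0$ and $\mu(S)>0$ for $S>0$. The growth rate is

$$p(t)=(1-d(t))\min_{t-r\le\tau\le t}\mu(S(\tau))+d(t)\max_{t-r\le\tau\le t}\mu(S(\tau)), \tag{1.2}$$

with an unknown measurable $d(t)\in[0,1]$. This covers constant, time-varying and distributed delays of size at most $r$, and in particular

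$$p(t)=\mu(S(t-r)). \tag{1.3}$$

The target is an equilibrium $(X_s,S_s)\in\Omega$:

$$\mu(S_s)=b+D_s,\qquad \nu(S_s)X_s=D_s(S_i-S_s),\qquad D_s>0. \tag{1.4}$$

Theorem 4.1 of [4] gives one delay-free feedback that stabilizes it globally for every $r$, provided that $\mu>b$ on $[S_s,S_i]$. That feedback takes arbitrarily large values and values arbitrarily close to zero. In this work we impose

$$D(t)\in[D_-,D_+],\qquad 0\le D_-<D_s<D_+<\infty, \tag{1.5}$$

and ask two questions. For which limits does stabilizability for all delays survive? When it is lost, how much delay can the best controller tolerate?

For monotone kinetics, either limit alone is harmless, while the two together can make the tolerable delay finite (Theorem 2.2). We compute this delay to leading order, over all causal controllers, as either limit approaches its harmless range (Theorem 2.3).

The closest earlier results are the following.

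- Karafyllis, Loko, Krstić and Chaillet [7] show, for the delay-free model with positive unbounded input and Haldane kinetics, that $\mu(S_i)>b$ is sufficient for global stabilization and that the opposite strict inequality rules it out.
- Karafyllis and Krstic [6] stabilize an age-structured model under two-sided input bounds. Their model has no substrate equation, and the obstruction found here arises from that equation.
- The works [9,10] treat delayed measurements rather than delayed growth.
- For linear plants, the achievable delay margin is studied in [11,12].

To our knowledge, neither the criterion nor the asymptotic margins below were known.

Several ideas are borrowed. Feedback that offsets the uptake appears in [8], and with an added substrate correction in [4,5,7]. The variable $X/(S_i-S)$ is taken from [5]. The proof of Lemma B.3 is modelled on the persistence of slow oscillations in delayed relay systems under bounded forcing [3].

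Section 2 states the results and Section 3 illustrates them. Section 4 constructs the feedback laws, and Section 5 concludes. Appendix A proves two lemmas used in Section 4. Appendix B proves the impossibility statements.

**Notations**

* $\bar\mu$ and $\bar\nu$ are the maxima of $\mu$ and $\nu$ on $[0,S_i]$, and $L$ is a Lipschitz constant of $\nu$.
* $h(S):=(S_i-S)/\nu(S)$ and $q:=X/h(S)$. Thus $q$ is the dilution rate that would hold $S$ constant.
* $\sigma:=\ln\big(S_i/(S_i-S)\big)$ and $Y:=(S_i-S)/X$. Labels carry over, so that $\sigma_s$ corresponds to $S_s$, and so on. The function $m$ is defined by $m(\sigma)=\mu(S)$.
* $\operatorname{sat}$ is the projection of $\mathbb R$ onto $[D_-,D_+]$, and $x^+:=\max\{x,0\}$.
* Differential inequalities hold almost everywhere.

## 2. Stabilizability and Delay Margins

An initial state consists of $X(0)>0$ and a continuous history $S:[-r,0]\to(0,S_i)$. For measurable inputs satisfying (1.5), the solution exists and remains in $\Omega$ for all $t\ge0$.

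A closed loop is *uniformly robustly globally asymptotically stable* (URGAS) if two properties hold. First, the equilibrium is Lyapunov stable, uniformly in $d$. Second, the solutions whose initial data take values in a given compact subset of $\Omega$ remain in a compact subset of $\Omega$ and converge to $(X_s,S_s)$, uniformly in the initial data and in $d$.

A *causal controller* assigns to each initial state and each $d$ a measurable input satisfying (1.5), in such a way that the input on $[0,t]$ depends on $d$ only through its restriction to $[0,t]$. It may use $r$, the initial state, and all past and present values of $d$.

**Definition 2.1:** The following *delay margins* are suprema over $r\ge0$, with $\sup\emptyset=0$.

- $r_{\rm fb}$: some locally Lipschitz feedback $D=k(X(t),S(t))\in[D_-,D_+]$ makes (1.1), (1.2) URGAS.
- $r_{\rm ca}$: some causal controller makes every solution of (1.1), (1.2) converge to $(X_s,S_s)$.
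- $r_{\rm ol}$: for every initial state, some measurable input satisfying (1.5) makes the solution of the constant-delay model (1.1), (1.3) converge to $(X_s,S_s)$.

A stabilizing feedback supplies both a causal controller and such open-loop inputs. Hence $r_{\rm fb}\le\min\{r_{\rm ca},r_{\rm ol}\}$. We use two hypotheses.

**(H1)** *$\mu(S)>b+D_-$ for all $S\in[S_s,S_i]$.*

**(H2)** *On $[0,S_i]$, $\mu$ is strictly increasing and $\nu$ is non-decreasing.*

**Discussion of Hypotheses (H1), (H2):** For $D_-=0$, (H1) is the hypothesis of [4]. Hypothesis (H2) implies (H1), and holds for Monod kinetics with constant yield. Under (H2), $h$ is strictly decreasing and $\bar\mu-b=\mu(S_i)-b$ is the washout rate.

Call a Lipschitz function $\varphi:[0,S_i]\to\mathbb R$ *admissible* if $\varphi>0$ on $[0,S_s)$ and $\varphi<0$ on $(S_s,S_i]$. All our feedback laws have the form

$$D=\operatorname{sat}\left(\frac{\nu(S)X}{S_i-S}+\varphi(S)\right). \tag{2.1}$$

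**Theorem 2.2 (Stabilizability for all delays):** *Under (H2) the following are equivalent:*

(i) *$D_-=0$ or $D_+\ge\mu(S_i)-b$.*

(ii) *For every admissible $\varphi$ and every $r\ge0$, system (1.1), (1.2), (2.1) is URGAS.*

(iii) *$r_{\rm ca}=\infty$.*

(iv) *$r_{\rm ol}=\infty$.*

Assume (H2) and $D_+<\bar\mu-b$, and define $S^+$ by $\mu(S^+)=b+D_+$. If $b>0$, define $S_b$ by $\mu(S_b)=b$, and define $\hat S\in(S_b,S^+)$ and $\rho^*>0$ by

$$\int_{S_b}^{\hat S}\frac{\mu(S)}{S_i-S}\,dS=b\ln\frac{S_i-S_b}{S_i-S^+},\qquad \rho^*:=\ln\frac{S_i-\hat S}{S_i-S^+}. \tag{2.2}$$

The point $\hat S$ exists and is unique because $\mu>b$ on $(S_b,S^+]$.

**Theorem 2.3 (Size of the delay margin):** *Assume (H2), and fix $\mu,K,b,S_i,S_s$. Consider any one of the following limits.*

(a) *$b>0$, $D_+<\bar\mu-b$ is fixed, and $D_-=\varepsilon\downarrow0$. Put $R:=\rho^*/\varepsilon$.*

(b) *$b=0$, $D_+<\bar\mu$ is fixed, and $D_-=\varepsilon\downarrow0$. Put $R:=\varepsilon^{-1}\ln(1/\varepsilon)$.*

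(c) *$\mu$ has a positive left derivative at $S_i$, $D_->0$ is fixed, and $D_+=\bar\mu-b-\delta$ with $\delta\downarrow0$. Put $R:=\delta^{-1}\ln(1/\delta)$.*

*Then*

$$\lim\frac{r_{\rm fb}}{R}=\lim\frac{r_{\rm ca}}{R}=1,\qquad 1\le\liminf\frac{r_{\rm ol}}{R}\le\limsup\frac{r_{\rm ol}}{R}<\infty .$$

Thus, in these limits, memory gains nothing to leading order. Knowing that the delay is a given constant gains at most a bounded factor.

**Theorem 2.4 (General kinetics):** *Assume (H1).*

(a) *If $D_-=0$ and $\max_{[0,S_s]}\mu<b+D_+$, then (1.1), (1.2), (2.1) is URGAS for every admissible $\varphi$ and every $r\ge0$.*

(b) *If $\bar\mu<b+D_+$, the same holds for every admissible $\varphi$ with $Lh|\varphi|\le(b+D_+-\bar\mu)/2$ on $[S_s,S_i]$.*

(c) *If $D_->0$ and $\bar\mu>b+D_+$, then $r_{\rm ca}<\infty$.*

(d) *If $D_->0$ and $\mu(S_i)>b+D_+$, then $r_{\rm ol}<\infty$.*

Part (a) obtains the stabilization conclusion of [4] with a bounded input.

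## 3. Examples and Discussions

**Example 3.1:** Let $\mu(S)=2S/(1+S)$, $K=S_i=1$, $b=1/5$ and $D_+=3/5$. The washout rate is $4/5$. If $D_-=0$, every equilibrium with $0<D_s<3/5$ can be stabilized for all delays. Any leak destroys this property. Here $S_b=1/9$ and $S^+=2/3$, and (2.2) becomes

$$1-\hat S^2=\frac{80}{81}\left(\frac38\right)^{1/5}.$$

Hence $\hat S\approx0.434$, and the margin is asymptotic to $\rho^*/D_-$ with $\rho^*\approx0.530$. ◁

In general $\rho^*$ depends neither on the yield nor on the set point. As $b\downarrow0$ with $D_+$ fixed, $\rho^*$ has a finite limit, although for $b=0$ the margin has an extra logarithmic factor. So the limits of small leak and small mortality do not commute.

**Example 3.2:** Take the Haldane data of [7]: $\mu(S)=3.5S/(1+S+S^2)$, $K=1$, $S_i=16/3$, $b=0.1$. Choose $S_s=1/2$, so that $D_s=0.9$. Then $\bar\mu-b=16/15$, and (H1) holds for $D_-\le0.43$. If $D_-=0$, any $D_+>0.9$ permits stabilization for all delays. If $0<D_-\le0.43$, the margin $r_{\rm ca}$ is infinite for $D_+>16/15$ and finite for $0.9<D_+<16/15$. ◁

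## 4. Feedback Laws That Attain the Margin

Along every solution of (1.1) we have $q=\nu(S)/Y$ and

$$\dot\sigma=D-q,\qquad \dot Y=\nu(S)-(p-b)Y, \tag{4.1}$$

$$\frac{d}{dt}\ln q=p-b-q+\frac{d}{dt}\ln\nu(S),\qquad \Big|\frac{d}{dt}\ln\nu(S)\Big|\le Lh(S)|\dot\sigma|. \tag{4.2}$$

Under (2.1), $\dot\sigma=\max\{D_--q,\min\{\varphi,D_+-q\}\}$. In particular,

$$\min\{\varphi,D_+-q\}\le\dot\sigma\le\max\{\varphi,D_--q\}. \tag{4.3}$$

Moreover, $\dot\sigma=0$ forces $q=D_-$ if $S>S_s$, and $q=D_+$ if $S<S_s$.

The following informal picture explains Theorem 2.3(a). The proofs do not rely on it.

1. If $S$ exceeds $S^+$, the remembered growth rate can outrun the pump for a time $r$. The biomass becomes exponentially large and exhausts the substrate.
2. The remembered starvation then lowers $\ln X$ by about $br$. The scarce biomass consumes almost nothing, so the leak raises $\sigma$ at rate $\varepsilon$.
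3. The cycle is broken if the biomass recovers before $S$ reaches $S^+$ again. The best policy is to refill quickly to $S_b$ and then let only the leak act.

With $r=\rho/\varepsilon$, recovery and loss balance when

$$b\rho=F(\sigma^+-\rho),\qquad F(s):=\int_0^{s^+}(m(\sigma)-b)^+\,d\sigma. \tag{4.4}$$

Under (H2) with $b>0$, the function $b\rho-F(\sigma^+-\rho)$ is strictly increasing. By (2.2), its zero is $\rho^*$, and $\rho^*<\sigma^+-\sigma_b$.

A *complete solution* is a solution of (1.1), (1.2), (2.1), for some $d$, that is defined on $\mathbb R$ and has relatively compact range in $\Omega$. The next two lemmas are proved in Appendix A. Both assume (H1) and an admissible $\varphi$.

**Lemma 4.1:** (i) *If the equilibrium is the only complete solution, the closed loop is URGAS.*

(ii) *Let a complete solution be given, and let $G$ be continuous on $\Omega$. There is a complete solution, with range in the closure of the given range, on which $G$ takes at $t=0$ its infimum over the given range.*

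**Lemma 4.2:** *A complete solution is the equilibrium in each of the following cases.*

(i) *$S(t)\ge S_s$ for all $t$.*

(ii) *$\gamma:=b+D_+-\sup_t\mu(S(t))>0$, and either $\nu$ is non-decreasing or $Lh(S(t))\varphi(S(t))\ge-\gamma/2$ for all $t$.*

We repeatedly use the following observation and its mirror image.

**Fact I:** If $f:\mathbb R\to\mathbb R$ is bounded and locally absolutely continuous, and $\dot f\le-c<0$ on $\{f>\lambda\}$, then $f\le\lambda$. Indeed, otherwise $f$ grows linearly in backward time.

**Proof of Theorem 2.4(a), (b):** In case (a), a complete solution has $\inf q>0=D_-$. By (4.3) and Fact I, applied at each level above $\sigma_s$, it satisfies $S\le S_s$. Then $\varphi(S(t))\ge0$, and Lemma 4.2(ii) applies. In case (b) that lemma applies directly. Lemma 4.1 completes the proof. ◁

**Proof of Theorem 2.2:** Assume (i). If $D_-=0$, use Theorem 2.4(a). If $D_+\ge\mu(S_i)-b$, every complete solution has $\gamma>0$, because $\sup S<S_i$. Lemmas 4.2(ii) and 4.1 then give (ii).

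Statement (ii) implies (iii) and (iv). If (i) fails, then (iii) and (iv) fail by Theorem 2.4(c), (d), which are proved in Appendix B. ◁

**Proof of the lower bounds in Theorem 2.3:** By Lemma 4.1, it suffices in each case to choose $\varphi$ so that the equilibrium is the only complete solution. Put $I(\tau):=\int_{-\tau}^0(p-b)\,dt$. By (4.1),

$$Y(0)=Y(-T)e^{-I(T)}+\int_0^T\nu(S(-\tau))e^{-I(\tau)}\,d\tau\qquad(T\ge0). \tag{4.5}$$

*Case (a).* Fix $\rho\in(0,\rho^*)$ and let $r\le\rho/\varepsilon$. By (4.4) there are levels $\sigma_b<\sigma_1<\sigma_2<\sigma_s<\sigma_3<\sigma^+$ with $\sigma_2<\sigma_3-\rho$ and

$$\Delta:=\int_{\sigma_2}^{\sigma_3-\rho}(m-b)\,d\sigma-b\rho>0.$$

Choose an admissible $\varphi$ that equals $D_+$ for $\sigma\le\sigma_1$ and is at most $\varepsilon$ for $\sigma\ge\sigma_2$.

**Claim:** *For small $\varepsilon$, no complete solution has $\sigma(0)\ge\sigma_3$ and $q(0)\le2\varepsilon$.*

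Suppose that one does. By (4.3), $\dot\sigma\le\varepsilon$ when $\sigma\ge\sigma_2$. Hence $\sigma(t)\ge\sigma_3+\varepsilon t$ for $-(\sigma_3-\sigma_2)/\varepsilon\le t\le0$. With $T_2:=(\sigma_3-\rho-\sigma_2)/\varepsilon$, this gives

$$p(t)\ge m(\sigma_3-\rho+\varepsilon t)\qquad(-T_2\le t\le0). \tag{4.6}$$

Let $(-T,0]$, with $T\le\infty$, be the maximal such interval on which $q<D_+/2$. On it, $\dot\sigma\ge D_+/2$ whenever $\sigma\le\sigma_1$. So $\sigma\ge\sigma_1$ there, except during an initial time of at most $T_1:=2\sigma_1/D_+$. Therefore $p-b\ge g:=m(\sigma_1)-b>0$ on $(-T,0]$, except during an initial time of at most $T_1+r$, during which $p-b\ge-b$.

Let $\tau<T$. If $\tau\le T_2$, then (4.6) gives $I(\tau)\ge g\tau$. If $\tau>T_2$, then for small $\varepsilon$,

$$I(\tau)\ge\frac{\Delta+b\rho}{\varepsilon}-b(T_1+r)+g(\tau-T_2-T_1-r)^+\ge\frac{\Delta}{2\varepsilon}+g\Big(\tau-\frac{\sigma_3}{\varepsilon}\Big)^+ .$$

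In both cases $I(\tau)\ge c\tau$, where $c:=\min\{g,\Delta/(2\sigma_3)\}$ does not depend on $\varepsilon$.

If $T<\infty$, then $Y(-T)\le2\bar\nu/D_+$. If $T=\infty$, the first term of (4.5) vanishes in the limit, since $Y$ is bounded. Thus

$$\frac{\nu(S_s)}{2\varepsilon}\le Y(0)\le\frac{2\bar\nu}{D_+}+\frac{\bar\nu}{c},$$

which is false for small $\varepsilon$. This proves the Claim.

By the Claim and time translation, $\dot\sigma\le\max\{\varphi,-\varepsilon\}$ whenever $\sigma\ge\sigma_3$. Fact I gives $\sigma\le\sigma_3<\sigma^+$, and Lemma 4.2(ii) applies. Hence $r_{\rm fb}\ge\rho/\varepsilon$ for small $\varepsilon$.

*Case (b).* Take $\varphi(S)=\varepsilon^3(S_s-S)$ and put $\varepsilon':=\varepsilon+\varepsilon^3S_i$. Let $r\le\varepsilon^{-1}(\ln(1/\varepsilon)-C)$, with a constant $C$ chosen below. Define $V:=\min\{X/\varepsilon,h(S)\}$. For small $\varepsilon$,

$$\frac{d}{dt}\ln V\ge-\varepsilon'\qquad\text{on }\{V\le1/\varepsilon\}. \tag{4.7}$$

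Indeed, on $\{q\le\varepsilon\}$ we have $V=X/\varepsilon$ and $D\le\varepsilon'$. On $\{q>\varepsilon\}$ we have $V=h(S)$ and $\dot\sigma\le\varepsilon^3S_i$. There (4.2) and the monotonicity of $h$ give $\frac{d}{dt}\ln h\ge-(1+L/\varepsilon)\varepsilon^3S_i\ge-\varepsilon$.

Suppose that a complete solution has $\bar S:=\sup S>S_s$. Apply Lemma 4.1(ii) with $G=-S$. At the resulting maximum of $S$ we have $q=\varepsilon$, so $\inf X\le\varepsilon h(\bar S)$. Now apply it with $G=X$. We obtain a complete solution for which $X$ is minimal at $t=0$, $q(0)\le\varepsilon$, and $V(0)<h(S_s)$.

Put

$$T:=\frac{2\sigma_s}{\varepsilon},\qquad v:=\frac1\varepsilon\min\Big\{1,\frac{S_i-S_s}{6\max K}\Big\}.$$

Choose $C$, independent of $\varepsilon$, such that $h(S_s)e^{\varepsilon'(r+T+1)}\le v$ for small $\varepsilon$. By (4.7), $V\le v$ on $[-r-T-1,0]$.

Define $S_v<S_s$ by $h(S_v)=2v$. On that interval, $S\le S_v$ implies $X\le\varepsilon v$, hence $q\le\varepsilon/2$ and $\dot\sigma\ge\varepsilon/2$. Therefore $S\ge S_v$ on $[-r-1,0]$, and

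$$p\ge\mu(S_v)=\frac{S_i-S_v}{2vK(S_v)}\ge3\varepsilon\qquad\text{on }[-1,0].$$

But $D$ is continuous and $D(0)\le\varepsilon'<2\varepsilon$. So $X$ is strictly increasing just before $t=0$, contradicting minimality. Thus $S\le S_s$ on every complete solution, and Lemma 4.2(ii) applies. Hence $r_{\rm fb}\ge\varepsilon^{-1}(\ln(1/\varepsilon)-C)$.

*Case (c).* There is $c_0>0$ with $\bar\mu-\mu(S)\ge c_0(S_i-S)$ on $[0,S_i]$. Choose an admissible $\varphi\ge-\delta$. Let $\delta<D_+$ and

$$r\le\frac1\delta\ln\frac{c_0(S_i-S_s)}{2e\delta}.$$

When $q>\bar\mu-b$, the substrate decreases, so (4.2) gives $\frac{d}{dt}\ln q\le\bar\mu-b-q$. By Fact I, every complete solution satisfies $q\le\bar\mu-b=D_++\delta$. Then (4.3) gives $\dot\sigma\ge-\delta$.

Suppose that $\inf S<S_s$. By Lemma 4.1(ii) we may assume that the infimum is attained at $t=0$, so $q(0)=D_+$. For $t\le0$ we have $S_i-S(t)\ge(S_i-S_s)e^{\delta t}$. Consequently, on $[-1/\delta,0]$,

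$$p-b\le\bar\mu-b-c_0(S_i-S_s)e^{-1-\delta r}\le D_+-\delta .$$

Since $\nu(S(t))\ge\nu(S(0))$, formula (4.5) yields

$$\frac1{D_+}=\frac{Y(0)}{\nu(S(0))}\ge\frac{1-e^{-(D_+-\delta)/\delta}}{D_+-\delta}.$$

With $x=D_+/\delta>1$, this says $e^{x-1}\le x$, which is false. Hence $S\ge S_s$, and Lemma 4.2(i) applies. So $r_{\rm fb}\ge\delta^{-1}(\ln(1/\delta)-O(1))$. ◁

## 5. Conclusions

For monotone kinetics, the chemostat (1.1), (1.2) can be stabilized for all delays exactly when its pump can be shut off or can reach the washout rate. In the three limits of Theorem 2.3, static delay-free feedback tolerates as much uncertain delay as any causal controller, to leading order.

We have not determined the leading constant of $r_{\rm ol}$. For non-monotone kinetics, Theorem 2.4 leaves open the case $D_->0$, $\bar\mu=b+D_+$, and the case $D_-=0$, $\max_{[0,S_s]}\mu\ge b+D_+$. Models in which the biomass factor of the growth term is also delayed are not covered.

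## Appendix A: Proofs of Lemma 4.1 and Lemma 4.2

For $S_a\in(0,S_i)$, put $\nu_a:=\min_{[S_a,S_i]}\nu$ and $\overline X:=(D_++1)S_i/\nu_a$.

**Fact II:** For any input satisfying (1.5), if $X\ge\overline X$ on $[t_1,t_2]$, then $S\le S_a$ on $[t_1+1,t_2]$. Indeed, $\dot S\le-S_i$ there whenever $S\ge S_a$.

**Proof of Lemma 4.1:** We use an elementary bound. Suppose that $\dot f\le C$ on $\{f\ge\lambda\}$, where $C\ge0$. Suppose also that $\dot f(t)\le0$ whenever $t\ge T$ and $f\ge\lambda$ on $[t-T,t]$. Then

$$f(t)\le\max\{f(0),\lambda\}+CT\qquad(t\ge0). \tag{A.1}$$

Fix a compact set of values for the initial data. All bounds below are uniform over these data and over $d$.

<u>Step 1:</u> $X$ is bounded above. Choose $S_a<S_s$ so small that

$$\max_{[0,S_a]}\mu\le c_1:=\min\Big\{D_+,\min_{[0,S_a]}\varphi\Big\}.$$

Then $D\ge c_1$ when $S\le S_a$. If $X\ge\overline X$ on $[t-r-1,t]$, Fact II gives $p(t)\le c_1\le D(t)$. Apply (A.1) to $\ln X$.

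<u>Step 2:</u> $S$ is bounded away from zero. For $S\le S_a$ we have $\dot S\ge c_1(S_i-S_a)-\nu(S)\sup X$, which is positive below a fixed level.

<u>Step 3:</u> $Y$ is bounded above. By (H1), choose $S_1<S_s$ and $c\in(0,D_+/2]$ with $\mu\ge b+c$ on $[S_1,S_i]$. If $Y\ge\bar\nu/c$, then $q\le c$. By (4.3), $\dot\sigma$ is then at least a fixed $c'>0$ whenever $S\le S_1$.

So if $Y\ge\bar\nu/c$ throughout the preceding time $\sigma_1/c'+r$, then $p-b\ge c\ge q$. Since $\frac{d}{dt}\ln Y=q+b-p$, (A.1) applies to $\ln Y$.

<u>Step 4:</u> $\sigma$ is bounded above. By (H1), there are $S_2\in(S_s,S_i)$ and $g>0$ with $\mu\ge b+g$ on $[S_2,S_i]$ and $g\nu_1/\nu_2>D_-$. Here $\nu_1,\nu_2$ are the minimum and maximum of $\nu$ on $[S_2,S_i]$.

If $S\ge S_2$ on $[t-T,t]$, then $\dot Y\le\nu_2-gY$ on $[t-T+r,t]$. By Step 3, a fixed large $T$ ensures $q(t)\ge\nu_1/Y(t)\ge D_-$, and hence $\dot\sigma(t)\le0$. Apply (A.1) to $\sigma$.

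Since $X=(S_i-S)/Y$, the solutions remain in a compact subset of $\Omega$.

<u>Step 5:</u> Consider solutions with values in a fixed compact subset of $\Omega$, defined on intervals that exhaust $\mathbb R$. They are uniformly Lipschitz, so a subsequence converges locally uniformly.

The equation for $S$ passes to the limit. The equation for $X$ says that each increment of $\ln X+\int(D+b)\,dt$ lies between the integrals of the minimum and the maximum in (1.2). This also passes to the limit, and determines a measurable $d$. So the limit is a complete solution. Applied to time translates, this proves (ii).

If convergence to the equilibrium were not uniform, translates at times $t_n\to\infty$ would produce a complete solution other than the equilibrium. Finally, the closed loop is locally Lipschitz in the state, uniformly in $d$. Gronwall's inequality on a finite interval, followed by uniform convergence, gives Lyapunov stability. This proves (i). ◁

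**Proof of Lemma 4.2:** Along a complete solution, $H:=\sup_th(S(t))$ is finite.

(i) We first show that $q\ge D_-+\kappa$ for some $\kappa>0$. This is clear if $D_-=0$.

Let $D_->0$. By (H1), $p-b\ge D_-+g$ for some $g>0$. Since $\varphi(S(t))\le0$, we have $|\dot\sigma|\le\kappa$ in the strip $|q-D_-|\le\kappa$. For small $\kappa$, (4.2) gives in this strip

$$\frac{d}{dt}\ln q\ge g-\kappa-LH\kappa\ge g/2.$$

If $q(t_0)<D_-+\kappa$, it follows that $q\le D_--\kappa$ for all sufficiently negative times. Then $\dot\sigma\ge\kappa$ at all those times, contradicting the boundedness of $\sigma$.

Thus $\dot\sigma\le\max\{\varphi,-\kappa\}$. Fact I gives $S\le S_s$, so $S\equiv S_s$. Now $\dot q=q(D_s-q)$. The only solution on $\mathbb R$ that is bounded away from $0$ and $\infty$ is $q\equiv D_s$. Hence $X\equiv X_s$.

(ii) Consider the strip $|q-D_+|\le\kappa$, with $\kappa<D_+-D_-$. In it, $|\dot\sigma|\le\kappa$ when $S\le S_s$, and $\min\{\varphi,-\kappa\}\le\dot\sigma\le0$ when $S>S_s$. Under either alternative in the hypothesis, $\frac{d}{dt}\ln\nu(S)\le LH\kappa+\gamma/2$ there. For small $\kappa$, (4.2) gives in the strip

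$$\frac{d}{dt}\ln q\le-\gamma+\kappa+LH\kappa+\gamma/2\le-\gamma/4.$$

If $q(t_0)>D_+-\kappa$, then $q\ge D_++\kappa$ for all sufficiently negative times. Then $\dot\sigma\le-\kappa$ at those times, which is impossible.

Hence $q\le D_+-\kappa$, and $\dot\sigma\ge\min\{\varphi,\kappa\}$. The mirror image of Fact I gives $S\ge S_s$, and (i) applies. ◁

## Appendix B: Proofs of the Impossibility Statements

Throughout, $D_->0$ and the input is any measurable function satisfying (1.5). For levels $0<S_a<S_c<S_i$, keep $\nu_a$ and $\overline X$ from Appendix A, and put

$$\underline X:=\frac{D_-}2\min_{(0,S_c]}h,\qquad T_c:=\frac{2\sigma_c}{D_-},\qquad B:=\bar\mu+b+D_+,$$

$$\alpha:=\mu(S_c)-b-D_+,\qquad \beta:=b+D_--\max_{[0,S_a]}\mu .$$

We always choose the levels so that $\alpha,\beta>0$. Note that $\underline X<\overline X$ and $|\frac{d}{dt}\ln X|\le B$.

**Fact III:** If $X\le\underline X$ on $[t_1,t_2]$, then $S\ge S_c$ on $[t_1+T_c,t_2]$. Indeed, $\dot\sigma\ge D_-/2$ there whenever $S\le S_c$.

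**Fact IV:** At a first exit time from $\{S\ge S_c\}$, we have $X\ge D_-h(S_c)\ge\underline X$. At a first exit time from $\{S\le S_a\}$, we have $X\le D_+h(S_a)\le\overline X$. Otherwise $\dot\sigma=D-q$ would have the wrong sign near that time.

We say that **property (P)** holds if every solution of (1.1), (1.2) with $S(t_0)\le S_a$ and $d=0$ on $[t_0,\infty)$ reaches $S_c$ after $t_0$, whatever the input.

**Lemma B.1:** *Let $S_a<S_s<S_c$ and $r\ge1$. If (P) holds and*

$$D_-h(S_c)e^{\alpha(r-1)}\ge\overline X, \tag{B.1}$$

*then every causal controller admits a solution that does not converge to $(X_s,S_s)$.*

**Proof:** Start with the history $S\equiv S_c$ and apply $d=1$. If $S\ge S_c$ forever, we are done. Otherwise let $t_1$ be the first exit time. On $[t_1,t_1+r]$ we have $p\ge\mu(S_c)$. By Fact IV and (B.1), $X\ge\overline X$ on $[t_1+r-1,t_1+r]$. By Fact II, $S(t_1+r)\le S_a$.

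At time $t_1+r$, switch to $d=0$. By (P), $S$ reaches $S_c$. Then switch to $d=1$ and repeat.

By causality, a switch does not change the earlier trajectory. Each cycle lasts at least $r$, so the construction defines $d$ on $[0,\infty)$. Either $S\ge S_c$ eventually, or $S\le S_a$ at arbitrarily large times. ◁

**Lemma B.2:** *Let $0<T_0\le\min\{r,1/D_-\}$. For any solution that violates (P), there is $t_2\ge t_0$ with*

$$X(t)\le\frac{2S_i}{\nu_aT_0}\,e^{-\beta(t-t_2-T_0)}\qquad(t_2+T_0\le t\le t_2+r). \tag{B.2}$$

*Consequently, (P) holds if*

$$\beta(r-T_0-T_c)\ge\Big(\ln\frac{2S_i}{\nu_aT_0\underline X}\Big)^+. \tag{B.3}$$

**Proof:** There is $t_2\ge t_0$ with $S(t_2)=S_a$ and $S\ge S_a$ on $[t_2,t_2+T_0]$. Otherwise every window $[t-r,t]$ with $t\ge t_0$ would contain a value $S\le S_a$. Then $\dot X\le-\beta X$ forever, and Fact III would force $S$ to reach $S_c$.

On $[t_2,t_2+r]$ we have $p-b\le D_--\beta$, so $\dot X\le-\beta X$. On $[t_2,t_2+T_0]$, (4.1) gives $\dot Y\ge\nu_a-D_-Y$. Hence

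$$Y(t_2+T_0)\ge\frac{\nu_a(1-e^{-D_-T_0})}{D_-}\ge\frac{\nu_aT_0}{2}.$$

Since $X\le S_i/Y$, (B.2) follows. Under (B.3), $X\le\underline X$ on $[t_2+r-T_c,t_2+r]$. By Fact III the solution reaches $S_c$, a contradiction. ◁

**Lemma B.3:** *Suppose that $\alpha_0:=\min_{[S_c,S_i]}\mu-b-D_+>0$. Put $\gamma_1:=\min\{\alpha_0,\beta\}$, $\gamma_2:=\max\{\alpha_0,\beta\}$, $\Lambda:=\ln(\overline X/\underline X)$ and $T:=\max\{1,T_c\}$. If*

$$r\ge\Big(2+\frac B{\gamma_2}\Big)^2\Big(\frac\Lambda{\gamma_1}+T\Big), \tag{B.4}$$

*then there is an initial state from which, for every input, the solution of (1.1), (1.3) satisfies each of $S\le S_a$ and $S\ge S_c$ at arbitrarily large times.*

**Proof:** Suppose that $S\ge S_c$ on an interval of length $r-\ell$, where $0\le\ell\le r$, whose right endpoint is non-negative. This inequality cannot persist forever, since then $X\to\infty$, contradicting Fact II. Let $t_1$ be the next exit time. By Fact IV, $X(t_1)\ge\underline X$.

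The derivative of $\ln X$ is at least $\alpha_0$ on $[t_1+\ell,t_1+r]$, and at least $-B$ elsewhere. Put $u:=\ell+(B\ell+\Lambda)/\alpha_0$. If $u\le r$, then

$$X\ge\overline X\quad\text{on }\big[t_1+u,\ t_1+r+\alpha_0(r-u)/B\big].$$

By Fact II, $S\le S_a$ on a later interval of length at least

$$(1+\alpha_0/B)(r-u)-T. \tag{B.5}$$

Symmetrically, suppose that $S\le S_a$ on an interval of length $r-\ell$. By Fact III this cannot persist, and at the exit time $X\le\overline X$. The same calculation, with Fact III, gives $S\ge S_c$ on a later interval whose length is at least (B.5), with $\beta$ replacing $\alpha_0$ there and in $u$.

Take the constant history $S_c$ if $\gamma_1=\alpha_0$, and $S_a$ otherwise. Put $\ell_1:=\Lambda/\gamma_1+T$ and $\kappa:=B/\gamma_2$. The first transition, with $\ell=0$, produces an interval of length at least $r-\ell_1$.

For the second transition, $u\le(2+\kappa)\ell_1\le r$. It produces an interval of length at least $r$ provided that $r\ge(1+\kappa)u+\kappa T$. This follows from (B.4), because

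$$(1+\kappa)(2+\kappa)+\kappa\le(2+\kappa)^2.$$

The two transitions therefore repeat indefinitely. ◁

**Proof of Theorem 2.4(c), (d):** For (d), take $S_a$ near $0$ and $S_c$ near $S_i$, and apply Lemma B.3.

For (c), choose $S_c\in(0,S_i)$ with $\alpha>0$, and a small $S_a<\min\{S_c,S_s\}$. Necessarily $S_c\ne S_s$. If $S_c>S_s$, then (B.1) and (B.3), with $T_0=1/D_-$, hold for all large $r$. Lemmas B.1 and B.2 apply.

If $S_c<S_s$, use $d\equiv1$, and start at $t_0=0$ with $X(t_0)\ge\overline X$ and $S(t_0)\le S_a$. If $S$ never reaches $S_c$, it does not converge to $S_s$. Otherwise let $t_1$ be the first time it does.

By Fact III, the last time in $[t_0,t_1]$ with $X\ge\underline X$ lies within $T_c$ of $t_1$. Hence $X(t_1)\ge\underline Xe^{-BT_c}$. If $r\ge1$ is so large that $\underline Xe^{-BT_c+\alpha(r-1)}\ge\overline X$, then $X\ge\overline X$ on $[t_1+r-1,t_1+r]$. By Fact II, $S(t_1+r)\le S_a$. The argument now repeats from $t_0=t_1+r$, so convergence is impossible. ◁

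**Proof of the upper bounds in Theorem 2.3:** Under (H2), $\alpha_0=\alpha$ and $\underline X=D_-h(S_c)/2$.

*Case (a).* Fix $\rho>\rho^*$. By (4.4), we can choose $S_a<S_b$ small, $S_c>S^+$ close to $S^+$, and $\lambda\in(0,1)$ close to $1$, such that

$$\beta_0\rho>\lambda^{-1}F(\sigma_c-\lambda\rho),\qquad \beta_0:=b-\mu(S_a)>0. \tag{B.6}$$

Let $r\ge\rho/\varepsilon$. For small $\varepsilon$, (B.1) holds, so it remains to prove (P).

Suppose that a solution violates (P), and put $x_0:=(1-\lambda)\varepsilon h(S_c)$. Apply (B.2) with $T_0=1$. There is $\tau=O(\ln(1/\varepsilon))$, independent of $r$, such that with $t_3:=t_2+\tau$,

$$X\le x_0\ \text{ on }[t_3,t_2+r],\qquad X(t_2+r)\le x_0e^{-\beta_0(r-\tau)}.$$

While $X\le x_0$ and $S<S_c$, we have $\dot\sigma\ge\lambda\varepsilon$. Since $S$ stays below $S_c$, there is a first time $t_4>t_2+r$ at which $X=x_0$. On $[t_3,t_4]$ we have $\sigma(t)\le\sigma_c-\lambda\varepsilon(t_4-t)$. As $d=0$,

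$$p(t)\le m(\sigma(t-r))\le m\big(\sigma_c-\lambda\rho-\lambda\varepsilon(t_4-t)\big)\qquad(t_3+r\le t\le t_4).$$

The remaining part of $[t_2+r,t_4]$ has length at most $\tau$. Therefore

$$\beta_0(r-\tau)\le\ln\frac{X(t_4)}{X(t_2+r)}\le\int_{t_2+r}^{t_4}(p-b)\,dt\le\bar\mu\tau+\frac{F(\sigma_c-\lambda\rho)}{\lambda\varepsilon}.$$

Multiplication by $\varepsilon$ contradicts (B.6) for small $\varepsilon$. By Lemma B.1, $r_{\rm ca}\le\rho/\varepsilon$.

With the same levels, $\gamma_1$ and $\gamma_2$ are bounded away from zero, $\Lambda=O(\ln(1/\varepsilon))$ and $T=O(1/\varepsilon)$. Lemma B.3 gives $r_{\rm ol}=O(1/\varepsilon)$.

*Case (b).* Fix $S_c>S^+$ and $\theta\in(0,1)$. Define $S_a$ by $\mu(S_a)=\theta\varepsilon$, and take $T_0=1/\varepsilon$. Then $\beta=(1-\theta)\varepsilon$, the quantities $\nu_a$ and $\underline X$ are of exact order $\varepsilon$, and $T_c=O(1/\varepsilon)$. Conditions (B.1) and (B.3) hold once

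$$(1-\theta)\varepsilon r\ge\ln(1/\varepsilon)+C_\theta ,$$

for a suitable constant $C_\theta$. Hence $\limsup r_{\rm ca}/R\le1/(1-\theta)$, and we let $\theta\downarrow0$.

For $\theta=1/2$ and small $\varepsilon$, the rate $\gamma_2=\alpha$ is fixed, $\gamma_1=\varepsilon/2$ and $\Lambda=O(\ln(1/\varepsilon))$. Lemma B.3 gives $r_{\rm ol}=O(R)$.

*Case (c).* Fix $S_a<S_s$ with $\beta>0$, fix $\theta\in(0,1)$, and take $T_0=1/D_-$. Define $S_c$ by $\mu(S_c)=\bar\mu-\theta\delta$, so that $\alpha=(1-\theta)\delta$. Since $\mu$ is Lipschitz, $S_i-S_c$ and $h(S_c)$ are at least a constant multiple of $\theta\delta$. Thus $T_c$ and $\Lambda$ are $O(\ln(1/\delta))$. Conditions (B.1) and (B.3) hold once

$$(1-\theta)\delta r\ge\ln(1/\delta)+C_\theta .$$

Letting $\theta\downarrow0$ gives $\limsup r_{\rm ca}/R\le1$.

For $\theta=1/2$ and small $\delta$, the rate $\gamma_2=\beta$ is fixed and $\gamma_1=\delta/2$. Lemma B.3 gives $r_{\rm ol}=O(R)$.

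Together with Section 4 and the inequality $r_{\rm fb}\le\min\{r_{\rm ca},r_{\rm ol}\}$, this proves Theorem 2.3. ◁
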